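# Superconvergence of the BAOAB Method from an Entropy Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leimkuhler and Matthews found, by a formal series expansion, that the BAOAB discretization of Langevin dynamics with stepsize $\delta t$ and friction $\gamma$ has configurational bias $O(\delta t^2/\gamma)+O(\delta t^4)$. We give a short proof of their result. For smooth periodic potentials and smooth observables, we bound the bias by $C(\delta t^2/\gamma^2+\delta t^4)$, uniformly as $\delta t\to0$ and $\gamma\to\infty$. The case $\gamma=\infty$ gives second order accuracy of the associated coloured noise method for Brownian dynamics. The proof compares the stationary distributions on the two sides of the thermostat substep. It needs no expansion of the invariant measure, no commutators, no hypocoercivity and no rate of convergence to equilibrium.

**keywords:** Langevin dynamics; Brownian dynamics; splitting methods; invariant measure; relative entropy.

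## 1 Introduction

Consider a molecular system with $N$ position coordinates, potential energy $U$ and diagonal mass matrix $M$, held at inverse temperature $\beta$. Its structural properties are averages

$$\bar\phi=\int\phi(x)\bar\rho(x)\,dx,\qquad \bar\rho\propto e^{-\beta U}.\tag{1}$$

These are often computed along a numerical trajectory of Langevin dynamics,

$$dx=M^{-1}p\,dt,\qquad dp=-\nabla U(x)\,dt-\gamma p\,dt+\sqrt{2\gamma/\beta}\,M^{1/2}dW.\tag{2}$$

The BAOAB method composes the exact flows of the force (B), the free motion (A) and the Ornstein–Uhlenbeck thermostat (O) in the order given by its name. It is a second order splitting, but Leimkuhler and Matthews [1] discovered that the error in its stationary configurational distribution is only $O(\delta t^2/\gamma)+O(\delta t^4)$. At infinite friction, with $h=\delta t^2/2$, the method becomes

$$x_{n+1}=x_n-hM^{-1}\nabla U(x_n)+\sqrt{h/(2\beta)}\,M^{-1/2}(R_n+R_{n+1}),\tag{3}$$

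where the $R_n$ are independent standard normal vectors, and the error becomes $O(h^2)$. We prove both statements here, with $\gamma^{-2}$ in place of $\gamma^{-1}$.

The idea is as follows. If the momentum entering the O substep were exactly Maxwellian and independent of the position, a Gaussian integration by parts would show that BAOAB samples Eq. 1 exactly. We measure the failure of this property by one relative entropy. The entropy removed by the thermostat must be restored by the deterministic substeps, and symmetry under momentum reversal shows that they restore very little.

The derivation in [1] is formal. The closest earlier work is its justification by Leimkuhler, Matthews and Stoltz [2, Section 2.6], who also treat smooth observables on a torus. They use Talay–Tubaro expansions, ergodicity estimates for the scheme, regularity theory for the inverse of the Langevin generator, and hypocoercive resolvent bounds uniform in the friction. The present proof uses none of these. For Eq. 3 alone, second order accuracy has been proved by a weak error expansion [3] and by postprocessing [4]; see [5] for a recent analysis through a modified potential. Those three articles also address finite times, which we do not, but they do not treat finite friction.

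Several of our ingredients are borrowed. The use of a Poisson equation to estimate stationary bias follows [6]. Writing the position as a Gaussian perturbation of an intermediate point is, for $\gamma=\infty$, Vilmart's postprocessor [4], and the integration by parts is Stein's identity [7]. The test functions $g_1,g_2$ of Section 3.3 are the usual correctors for the overdamped limit (see [8]). The entropy production of Langevin integrators is studied in [9, 10], and relative entropy is followed through Verlet and thermostat substeps in [11]. Using entropy dissipation to bound the distance to a local Maxwellian is classical in kinetic theory [12]. What appears to be new is the way the entropy estimate closes on itself in Section 3.2, and its use to prove superconvergence.

Section 2 collects three standard facts and describes the method. Section 3 states and proves the theorem, and Section 4 specializes it to Eq. 3. Section 5, which is not needed for the theorem, shows why the related ABOBA method is not superconvergent.

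## 2 Background

As in [1], positions lie in a periodic box $\Omega$ and $U\in C^\infty(\Omega)$. Replacing $x,p,U$ by $\sqrt\beta M^{1/2}x$, $\sqrt\beta M^{-1/2}p$, $\beta U$, we may take $M=I$ and $\beta=1$. We write $F=-\nabla U$, denote the standard normal density on $\mathbb R^N$ by $\kappa$, and denote the relative entropy of two probability densities by $D(f_1|f_2)=\int f_1\log(f_1/f_2)$.

First, for each $\phi\in C^\infty(\Omega)$ there is $\psi\in C^\infty(\Omega)$ with

$$\mathcal L\psi:=\Delta\psi+F\cdot\nabla\psi=\phi-\bar\phi.\tag{4}$$

This is the Fredholm alternative for the elliptic operator $\mathcal L$, which is symmetric in $L^2(\bar\rho)$ and has only constants in its kernel. The equation involves neither $\delta t$ nor $\gamma$.

Second, let $V$ have density $f$, let $R$ be an independent standard normal vector, and let $f_c$ be the density of $cV+\sqrt{1-c^2}\,R$, where $0\le c<1$. Then

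$$D(f_c|\kappa)\le c^2D(f|\kappa).\tag{5}$$

This is the integrated form of the Gaussian logarithmic Sobolev inequality [13, Theorem 5.2.1 and Proposition 5.5.1].

Third, for probability densities $f_1,f_2$ and a function $g$ square integrable against both,

$$\Big|\int g\,(f_1-f_2)\Big|^2\le 2D(f_1|f_2)\int g^2(f_1+f_2).\tag{6}$$

Indeed, $\log t\ge2(1-t^{-1/2})$ gives $D(f_1|f_2)\ge\int(\sqrt{f_1}-\sqrt{f_2})^2$. Now factor $f_1-f_2=(\sqrt{f_1}-\sqrt{f_2})(\sqrt{f_1}+\sqrt{f_2})$ and apply the Cauchy–Schwarz inequality.

### 2.1 The timestepping method

Put $s=\delta t/2$ and $c=e^{-\gamma\delta t}$, with $c=0$ when $\gamma=\infty$. To each point $(x,p)$ we associate two points $z_\pm=(y_\pm,v_\pm)$, where

$$v_\pm=p\pm sF(x),\qquad y_\pm=x\pm sv_\pm.\tag{7}$$

Here $z_+$ is the state just before the next O substep, and $z_-$ is the state just after the previous one. Each map $z_\pm$ is a composition of two shears, and so is a volume preserving bijection of $\Omega\times\mathbb R^N$. Reversing the momentum exchanges them:

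$$z_\pm(x,-p)=\big(y_\mp(x,p),\,-v_\mp(x,p)\big).\tag{8}$$

One step of BAOAB (see the Appendix) is then

$$y_-(x_{n+1},p_{n+1})=y_+(x_n,p_n),\qquad v_-(x_{n+1},p_{n+1})=c\,v_+(x_n,p_n)+\sqrt{1-c^2}\,R_{n+1}.\tag{9}$$

In terms of $(y_n,v_n)=z_-(x_n,p_n)$, this reads

$$\begin{aligned}x_n&=y_n+sv_n,\\ y_{n+1}&=2\big(x_n+s^2F(x_n)\big)-y_n,\\ v_{n+1}&=c\big(v_n+2sF(x_n)\big)+\sqrt{1-c^2}\,R_{n+1}.\end{aligned}\tag{10}$$

## 3 Estimates for the Invariant Measure

Fix any $\gamma_0>0$ and any $\delta t_0>0$ below the Verlet stability threshold, that is, with $\delta t_0^2\max\|U''\|<4$.

**Theorem.** *For $0<\delta t\le\delta t_0$ and $\gamma_0\le\gamma\le\infty$, BAOAB has a unique invariant probability measure. Let $\mathbb E$ denote the average with respect to it. For each $\phi\in C^\infty(\Omega)$ there is a constant $C$, independent of $\delta t$ and $\gamma$, such that*

$$|\mathbb E\,\phi(x)-\bar\phi|\le C\Big(\frac{\delta t^2}{\gamma^2}+\delta t^4\Big).\tag{11}$$

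All constants implied by $O(\cdot)$ in the proof are independent of $\delta t$ and $\gamma$ in this range.

### 3.1 Existence, moments and densities

By Eq. 10, $v_n-c^nv_0$ is the sum of a centred Gaussian vector of covariance $(1-c^{2n})I$ and a vector of length at most

$$\frac{2sc}{1-c}\max|F|=\frac{\delta t}{e^{\gamma\delta t}-1}\max|F|\le\frac{\max|F|}{\gamma_0}.$$

The laws of the iterates are therefore tight. As the update is continuous, an invariant probability measure exists by the Krylov–Bogolyubov argument. Starting from any such measure and letting $n\to\infty$, Fatou's lemma shows that every moment of $v_-$ is $O(1)$. The same follows for $p$ and $v_+$.

We also need the entropies below to be finite. Start the chain from an invariant measure and condition on $(x_0,p_0)$. Then $y_1$ is fixed, and $x_1$ is a Gaussian of covariance $s^2(1-c^2)I$ wrapped onto $\Omega$. The map $x\mapsto2(x+s^2F(x))$ has invertible Jacobian $2(I-s^2U'')$, so it is a finite covering of $\Omega$. Hence $y_2$ has a density lying between two positive constants that do not depend on $(x_0,p_0)$. The stationary density $m$ of $y_-$ lies between the same constants.

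Since $v_2$ contains the independent Gaussian term $\sqrt{1-c^2}\,R_2$, it follows that $z_-$ has a bounded, strictly positive density. By volume preservation, so do $(x,p)$ and $z_+$. These bounds depend on $\delta t$ and $\gamma$, but their values will never be used.

Positivity also gives uniqueness. If there were two invariant probability measures, the positive and negative parts of their difference would be mutually singular nonzero invariant measures, yet both would have positive densities.

### 3.2 Distance from local equilibrium

From now on $(x,p)$ has the invariant distribution. By Eq. 9,

$$(y_-,v_-)\ \text{ has the same law as }\ \big(y_+,\ cv_++\sqrt{1-c^2}\,R\big),\tag{12}$$

where $R$ is an independent standard normal vector. In particular, the densities $\rho_\pm$ of $z_\pm$ have the same position marginal $m$. Define

$$\lambda(y,v)=m(y)\kappa(v),\qquad \eta=D(\rho_+|\lambda)^{1/2}.$$

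The number $\eta$ is finite because $\rho_+$ and $\log m$ are bounded and $v_+$ has a second moment. Applying Eq. 5 to the conditional law of $v_+$ given $y_+$, and integrating against $m$, gives

$$D(\rho_-|\lambda)\le c^2\eta^2.\tag{13}$$

Call a function on phase space *admissible* if its absolute value is bounded by a polynomial in the length of the momentum. The function may depend on $s$, but the polynomial may not. Composition with $z_\pm$ or their inverses preserves admissibility. Eqs. 6 and 13 and the moment bounds give

$$\mathbb E\,g(z_\pm)=\int g\lambda+O(\eta)\qquad\text{for admissible }g.\tag{14}$$

Suppose next that $g(x,p)$ is admissible and odd in $p$, and write $g=G\circ z_+$. By Eq. 8,

$$2g(x,p)=g(x,p)-g(x,-p)=G(y_+,v_+)-G(y_-,-v_-).$$

Apply Eq. 14 to each term on the right. The two integrals cancel because $\lambda$ is even in $v$, so

$$\mathbb E\,g(x,p)=O(\eta)\qquad\text{for admissible }g\text{ odd in }p.\tag{15}$$

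Now let $f\in C^\infty(\Omega)$. Since $y_\pm=x+s^2F(x)\pm sp$, Taylor's formula gives

$$f(y_+)-f(y_-)=2s\,p\cdot\nabla f(x)+s^3r(x,p)$$

with $r$ admissible. The remainder $r$ is odd in $p$, because the left side and the first term on the right are odd. The left side has mean zero by Eq. 12, so Eq. 15 yields

$$\mathbb E\,[p\cdot\nabla f(x)]=O(s^2\eta).\tag{16}$$

This is enough to bound $\eta$. Volume preservation means that $\rho_+(z_+)=\rho_-(z_-)$, both being the density of $(x,p)$. Also $\mathbb E\log m(y_+)=\mathbb E\log m(y_-)$. Thus, by Eq. 13,

$$\begin{aligned}(1-c^2)\eta^2&\le D(\rho_+|\lambda)-D(\rho_-|\lambda)=\mathbb E\log\frac{\lambda(z_-)}{\lambda(z_+)}\\&=\tfrac12\,\mathbb E\big(|v_+|^2-|v_-|^2\big)=-2s\,\mathbb E\,[p\cdot\nabla U(x)].\end{aligned}\tag{17}$$

The right side is $O(s^3\eta)$, by Eq. 16 with $f=U$. Since $\eta$ is finite, we conclude that

$$\eta=O\Big(\frac{s^3}{1-c^2}\Big).\tag{18}$$

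### 3.3 The configurational marginal

Let $\psi$ solve Eq. 4, so that the bias to be estimated is $\mathbb E\,\mathcal L\psi(x)$. Call $g$ *centred* if $\int g(y,v)\kappa(v)\,dv=0$ for every $y$. For $t=\pm s$, the function

$$a_t(y,v)=v\cdot\nabla\psi(y-tv)+t\,\Delta\psi(y-tv)\tag{19}$$

is centred, because $\kappa a_t=-\nabla_v\cdot[\kappa(v)\nabla\psi(y-tv)]$. By Eq. 7 it satisfies the exact identity

$$a_{\pm s}(z_\pm)=p\cdot\nabla\psi(x)\pm s\,\mathcal L\psi(x).\tag{20}$$

On the other hand, Taylor's formula in $t$ gives

$$a_t=g_1-tg_2+t^2r_t,\qquad g_1=v\cdot\nabla\psi(y),\qquad g_2=v^T\psi''(y)v-\Delta\psi(y),\tag{21}$$

with $r_t$ admissible. As $a_t$, $g_1$ and $g_2$ are centred, so is $r_t$. Hence $\mathbb E\,r_t(z_\pm)=O(\eta)$ by Eq. 14.

Averaging over $R$ in Eq. 12 shows that

$$\mathbb E\,g_1(z_-)=c\,\mathbb E\,g_1(z_+),\qquad \mathbb E\,g_2(z_-)=c^2\,\mathbb E\,g_2(z_+).\tag{22}$$

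Since $z_+-z_-=2s(p,F(x))$, the difference $g_2(z_+)-g_2(z_-)$ is $s$ times an admissible function. It is odd in $p$ by Eq. 8, since $g_2$ is even in $v$. Its mean, which equals $(1-c^2)\,\mathbb E\,g_2(z_+)$, is therefore $O(s\eta)$ by Eq. 15. Thus

$$\mathbb E\,g_2(z_\pm)=O\Big(\frac{s\eta}{1-c^2}\Big).\tag{23}$$

Taking means in Eq. 20 and using Eqs. 16, 21 and 23, we obtain, for both signs,

$$\pm s\,\mathbb E\,\mathcal L\psi(x)=\mathbb E\,g_1(z_\pm)+O\Big(\frac{s^2\eta}{1-c^2}\Big).\tag{24}$$

Multiply the equation with the upper sign by $c$ and subtract the other. The terms in $g_1$ cancel by Eq. 22. After division by $s$, Eq. 18 gives

$$(1+c)\,\mathbb E\,\mathcal L\psi(x)=O\Big(\frac{s\eta}{1-c^2}\Big)=O\Big(\frac{s^4}{(1-c^2)^2}\Big).$$

Finally, the inequality $(1-e^{-u})^{-1}\le1+u^{-1}$ with $u=4\gamma s$ gives $s/(1-c^2)\le s+1/(4\gamma)$. This proves Eq. 11. $\square$

The calculation in [1] postulates an expansion of the invariant density, under which the marginal takes the form $\bar\rho\,[1+\delta t^2w+O(\delta t^2/\gamma)+O(\delta t^4)]$, and it concludes that $w=0$. We have neither assumed nor constructed such an expansion, but this form of the conclusion also follows from Eq. 11. Divide by $\delta t^2$, let $\delta t\to0$, and then let $\gamma\to\infty$. The result is $\int\phi\,w\bar\rho=0$ for every smooth $\phi$, so $w=0$.

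## 4 The Limit Method

When $\gamma=\infty$ we have $v_n=R_n$ (on setting $R_0=v_0$), and Eq. 10 reduces to

$$x_{n+1}=x_n+2s^2F(x_n)+s(R_n+R_{n+1}).$$

This is Eq. 3 with $h=2s^2$. The Markov chain $(x_n,R_n)$ is the BAOAB chain in the coordinates $(x,v_-)$. By the theorem, it has a unique invariant probability measure for $0<h\le\delta t_0^2/2$, and

$$|\mathbb E\,\phi(x)-\bar\phi|\le4Ch^2.$$

In this case the proof is shorter still. Eq. 12 says that $\rho_-=\lambda$, so Eq. 5 is not needed, and $\mathbb E\,a_{-s}(z_-)=0$ exactly. Eqs. 20, 16 and 18 then give at once

$$s\,\mathbb E\,\mathcal L\psi(x)=\mathbb E\,[p\cdot\nabla\psi(x)]=O(s^2\eta)=O(s^5).$$

## 5 Comparison with ABOBA

The ABOBA method also has the form of Eq. 9, with Eq. 7 replaced by

$$y_\pm=x\pm sp,\qquad v_\pm=p\pm sF(y_\pm).$$

These maps preserve volume and satisfy Eq. 8. In Section 3.1 the term $2sF(x_n)$ becomes $sF(y_n)+sF(y_{n+1})$, and $y_2$ is itself conditionally a wrapped Gaussian, so the conclusions are the same. Eqs. 12–16 are unchanged. In Eq. 17, $\frac12(|v_+|^2-|v_-|^2)$ differs from $-2s\,p\cdot\nabla U(x)$ by $s^3$ times an odd admissible function, so Eq. 18 still holds.

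In Eq. 19, replace $y-tv$ by $y+t^2F(y)-tv$. The function $a_t$ remains centred, and Eqs. 21–23 remain valid. The difference appears in Eq. 20, where the force is no longer evaluated at $x$:

$$a_{\pm s}(z_\pm)=p\cdot\nabla\psi(x)\pm s\big[\Delta\psi(x)+F(x\pm sp)\cdot\nabla\psi(x)\big].$$

The part of the bracket that is odd in $p$ has mean $O(s\eta)$ by Eq. 15. The even part is the same for both signs. Up to $s^4$ times an admissible function, it equals $\mathcal L\psi+\frac12s^2q$, where $q=F''(x)(p,p)\cdot\nabla\psi(x)$. Eliminating $g_1$ as before gives

$$\mathbb E\,\phi(x)-\bar\phi=-\tfrac12s^2\,\mathbb E\,q+O(\delta t^2/\gamma^2+\delta t^4).$$

In particular, every smooth configurational observable has bias $O(s^2)$.

To evaluate $\mathbb E\,q$, note that $q-\Delta F\cdot\nabla\psi$ is centred. Its value at $(x,p)$ differs from the mean of its values at $z_+$ and $z_-$ by $s^2$ times an admissible function. Since $\eta=O(s^2)$, Eq. 14 and the bias bound just obtained give

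$$\mathbb E\,q=\mathbb E\,[\Delta F\cdot\nabla\psi]+O(s^2)=\int(\Delta F\cdot\nabla\psi)\,\bar\rho\,dx+O(s^2).$$

Integration by parts turns the last integral into $\int\Delta U\,(\mathcal L\psi)\,\bar\rho\,dx$. For ABOBA, therefore,

$$\mathbb E\,\phi(x)-\bar\phi=-\frac{\delta t^2}{8}\int(\phi-\bar\phi)\,\Delta U\,\bar\rho\,dx+O\Big(\frac{\delta t^2}{\gamma^2}+\delta t^4\Big).$$

This agrees with the coefficient computed in [1]. Taking $\phi=\Delta U$ shows that the second order error survives at high friction for every nonconstant potential.

## 6 Conclusions

The superconvergence of BAOAB rests on two facts. The first is that the distribution entering the thermostat is very nearly a local Maxwellian (Eq. 18). This comes from volume preservation and momentum reversal, and ABOBA shares it. The second is that BAOAB evaluates the force at the recorded position, so that Gaussian integration by parts produces exactly the generator of Brownian dynamics (Eq. 20). ABOBA does not share this. Since the proof never compares the method with the continuous Langevin flow, it imposes no relation between stepsize and friction, and a single estimate covers fixed friction, infinite friction and everything between.

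## Appendix: The Integrators

We use the scaled variables and the constants $s,c$ of Section 2.

**BAOAB**

$$\begin{aligned}p'&=p_n+sF(x_n),\qquad x'=x_n+sp',\\ p''&=cp'+\sqrt{1-c^2}\,R_{n+1},\\ x_{n+1}&=x'+sp'',\qquad p_{n+1}=p''+sF(x_{n+1}).\end{aligned}$$

**ABOBA**

$$\begin{aligned}x'&=x_n+sp_n,\qquad p'=p_n+sF(x'),\\ p''&=cp'+\sqrt{1-c^2}\,R_{n+1},\\ p_{n+1}&=p''+sF(x'),\qquad x_{n+1}=x'+sp_{n+1}.\end{aligned}$$

In each case $(x',p')=z_+(x_n,p_n)$ and $(x',p'')=z_-(x_{n+1},p_{n+1})$, which gives Eq. 9.
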